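\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newcommand{\D}{\mathscr D}
\newcommand{\N}{\mathscr N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp truncation rates for physics-informed kernel learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed kernel learning (PIKL) penalizes a Sobolev norm of order $s$, with weight $\lambda$, and the residual of a linear partial differential equation (PDE) of order $r$, with weight $\mu$. It keeps only the Fourier frequencies up to $m$. Doum\`eche, Bach, Biau, and Boyer proved, without a rate, that the truncated spectrum and effective dimension converge as $m\to\infty$ when the weights are fixed. For every constant-coefficient operator and every Lipschitz domain, we give error bounds that are non-asymptotic in $(m,\lambda,\mu)$. We show that the error on the effective dimension has exact order $1/m$ for fixed weights, and that convergence survives a growing weight $\mu_m$ if and only if $\log(1+\mu_m)=o(m)$. For a class that contains all second-order equations on balls, and the transport, wave, heat, and Laplace equations on cubes, the error at fixed $\lambda$ has exact order $\min\{1,m^{-1}\log(e+\mu m^{2r-2s})\}$, uniformly in $m$ and $\mu$. The same tools show that $m\geqslant\lambda^{-1/(2s)}\log(e+\mu/\lambda)$ suffices for a risk bound that previously required $m$ to be a power of $\mu/\lambda$.
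\end{abstract}

\section{Introduction}

\paragraph{Physics-informed regression.}
Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair with $Y=f^\star(X)+\varepsilon$ and $X\in\Omega\subseteq[-L,L]^d$, and that $\D f^\star$ is known to be small for some linear differential operator $\D$. \citet{dbbb24a} showed that least squares with the penalty
\begin{equation}\label{eq:a}
a(f)=\lambda\|f\|^2_{H^s_{\mathrm{per}}([-2L,2L]^d)}+\mu\|\D f\|^2_{L^2(\Omega)}
\end{equation}
is a kernel method, whose variance is controlled by an effective dimension $\N(\lambda,\mu)$. The kernel is rarely explicit. The PIKL estimator of \citet{dbbb24b} avoids it by minimizing $n^{-1}\sum_i|f(X_i)-Y_i|^2+a(f)$ over the space $H_m$ of trigonometric polynomials of degree at most $m$ in each variable.

\paragraph{The truncation problem.}
The same truncation gives a computable approximation $\N_m(\lambda,\mu)$ of $\N(\lambda,\mu)$. The main theorem of \citet[Theorem~3.1]{dbbb24b} states that $\N_m\to\N$, and that each underlying eigenvalue converges, when $m\to\infty$ with $\lambda$ and $\mu$ fixed. It gives no rate. It also does not cover the regime in which $\N_m$ is used, where $\lambda\to0$ and $\mu/\lambda\to\infty$ with the sample size. This regime is delicate, because a trigonometric polynomial that solves the PDE on $\Omega$ solves it on the whole torus. For fixed $m$ and very large $\mu$, the truncated problem therefore enforces the wrong constraint. This is a case of locking in the sense of \citet{bs92}.

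\paragraph{What is known about the truncation level.}
\citet{dbbb25} take $m\asymp\lambda^{-1/(2s)}$, the level suggested by Sobolev approximation. The closest later work is \citet{d26}. It bounds the effective dimension from above, uniformly in $m$, for classes of elliptic and hyperbolic operators. For an operator of order $r<s$, it also proves a risk bound under the condition
\begin{equation}\label{eq:old}
m\geqslant\max\big\{\lambda^{-1/(2s)},\,(\mu/\lambda)^{1/(2s-2r)}\big\}.
\end{equation}
Other learning rates for physics-informed kernels are in \citet{bm26}. In numerical analysis, \citet{nks14} study Fourier discretizations of a penalty of order zero, by a mix of analytical and numerical arguments. In a one-dimensional model they find first-order accuracy when the weight is of order $m^2$. To our knowledge, the order of $\N-\N_m$ had not been determined, nor had the range of weights for which it tends to zero.

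\paragraph{Contributions.}
We show that the truncation error is governed by the length
\[
\delta=\frac1m\log\Big(e+\frac{\mu}{\lambda\,m^{2(s-r)}}\Big).
\]
Informally, PIKL imposes the PDE on a neighborhood of $\Omega$ of width $\delta$. Theorem~\ref{thm:upper} bounds the error on $\N$, and the relative error on every eigenvalue, in terms of $\delta$. Theorem~\ref{thm:exact} gives the exact rate for fixed weights, the exact condition for convergence when $\mu$ grows, and, for the usual equations and domains, the exact rate uniformly in $\mu$. Section~\ref{sec:choice} shows that the logarithm matters even for polynomial scalings of the weights, and replaces the power of $\mu/\lambda$ in \eqref{eq:old} by a logarithmic factor.

\section{The truncated spectral problem}

\paragraph{Assumptions and notation.}
After a rescaling we may take $L=\pi/2$ and work on $\T=(\mathbb R/2\pi\mathbb Z)^d$, with complex-valued functions. Throughout, $\Omega\subseteq[-\pi/2,\pi/2]^d$ is a nonempty open Lipschitz domain, $s>d/2$ is an integer, $\lambda\in(0,1]$, and $\mu\geqslant0$. The operator is $\D=P(\partial)$, where $P$ is a real polynomial of degree $r\in\{1,\dots,s\}$ with principal part $P_r$. We put $q=s-r$.

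We fix an even real polynomial $w\geqslant1$ with $w(\xi)\asymp(1+|\xi|)^{2s}$ on $\mathbb R^d$, and equip $H^j=H^j(\T)$ with the norm $\|f\|_j^2=\sum_{\xi\in\mathbb Z^d}w(\xi)^{j/s}|\hat f(\xi)|^2$. PIKL uses a weight of the form $w(\xi)=1+c|\xi|^{2s}$. For a set $A$, $\|f\|_A$ is the norm of $L^2(A)$. Thus \eqref{eq:a} reads $a(f)=\lambda\|f\|_s^2+\mu\|\D f\|_\Omega^2$. Let $\Omega_t=\{x:\dist(x,\Omega)<t\}$. Unless stated otherwise, the constants $K,c>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(\Omega,\D,w)$. They may change from line to line.

\paragraph{Spectra and effective dimensions.}
We follow the notation of \citet{dbbb24b}. Let $Cf=\mathbf 1_\Omega f$, let $\Pi_m$ be the $L^2$-projection on $H_m$, and let $C_m=\Pi_mC\Pi_m$. Let $M_m$ be the matrix of $a$ on $H_m$, and define $\mathscr O$ by $a(\mathscr Oh,f)=\langle h,f\rangle_0$ for all $f\in H^s$. We denote by $\sigma_k$ and $\sigma_{k,m}$ the $k$-th largest eigenvalues of $C\mathscr OC$ and $C_mM_m^{-1}C_m$, with $\sigma_{k,m}=0$ if $k>\dim H_m$. The quantities to be compared are
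\[
\N=\sum_{k\geqslant1}\frac{\sigma_k}{1+\sigma_k}\qquad\text{and}\qquad\N_m=\sum_{k\geqslant1}\frac{\sigma_{k,m}}{1+\sigma_{k,m}}.
\]
Since $TT^*$ and $T^*T$ have the same nonzero eigenvalues, the Courant--Fischer theorem gives
\begin{equation}\label{eq:minmax}
\sigma_k=\max_{\substack{F\subseteq H^s\\ \dim F=k}}\ \min_{f\in F\setminus\{0\}}\frac{\|f\|_\Omega^2}{a(f)},\qquad
\sigma_{k,m}=\max_{\substack{F\subseteq H_m\\ \dim F=k}}\ \min_{f\in F\setminus\{0\}}\frac{\|\Pi_mCf\|_0^2}{a(f)}.
\end{equation}
In particular $\sigma_k>0$, $\sigma_{k,m}\leqslant\sigma_k$, and $\N_m\leqslant\N$.

\paragraph{Frequencies and resolution.}
We set
\[
\omega=\lambda^{-1/(2s)},\qquad\omega_k=(\lambda\sigma_k)^{-1/(2s)},\qquad\ell=\log\Big(e+\frac{\mu}{\lambda m^{2q}}\Big),\qquad\delta=\frac\ell m.
\]
Dropping the PDE term in \eqref{eq:minmax} shows that $\omega_k\geqslant1$ and $\omega_k\gtrsim k^{1/d}$. Hence $\N\lesssim\omega^d$.

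\paragraph{Compatible priors.}
Our bounds are strongest when the domain can be shrunk without disturbing the operator too much. Following \citet{h83}, we call $Q(\partial)$ \emph{weaker} than $P(\partial)$ if the ratio of $\sum_\alpha|Q^{(\alpha)}(i\xi)|$ to $\sum_\alpha|P^{(\alpha)}(i\xi)|$ is bounded on $\mathbb R^d$. The weaker polynomials form a finite-dimensional space that contains $P$ and is stable under differentiation.

\begin{defi}[Compatibility]
An inward family is a smooth map $(t,x)\mapsto\Phi_t(x)$ from $[0,t_0]\times\T$ to $\T$ with $\Phi_0=\mathrm{id}$ and $\Phi_t(\Omega_t)\subseteq\Omega$. For small $t$, the identity $(\D f)\circ\Phi_t=\D_t(f\circ\Phi_t)$ defines a differential operator $\D_t$. We say that $\D$ is compatible with $\Omega$ if, for some inward family, freezing the coefficients of $\D_t$ at any point of a fixed neighborhood of $\bar\Omega$ gives an operator weaker than $\D$, for all small $t$.
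\end{defi}

\begin{prop}[Examples of compatible priors]\label{prop:examples}
The operator $\D$ is compatible with $\Omega$ in each of the following cases.
\begin{itemize}
\item[(i)] $\D$ is elliptic and $\Omega$ is any Lipschitz domain. This covers every operator when $d=1$.
\item[(ii)] $\Omega$ is convex and each homogeneous component of $P$ is weaker than $P$. This holds if $P$ is homogeneous, or if $\nabla P_r$ has no zero in $\mathbb R^d\setminus\{0\}$.
\item[(iii)] $r\leqslant2$, and either $\Omega$ is a ball, or $\Omega=(-L,L)^d$ and $\D$ has no mixed derivative.
\end{itemize}
\end{prop}

\section{Convergence rates for the effective dimension}

\subsection{Upper bounds}

The first theorem quantifies both conclusions of \citet[Theorem~3.1]{dbbb24b}, for all values of the parameters.

\begin{theorem}[Non-asymptotic convergence]\label{thm:upper}
There are $\theta\in(0,1]$ and $K>0$, depending only on $(\Omega,\D,w)$, such that the following holds for all $\lambda\in(0,1]$, $\mu\geqslant0$, and $m\geqslant1$.
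\begin{itemize}
\item[(i)] The effective dimension satisfies
\[0\leqslant\N-\N_m\leqslant K\,\omega^d\,(\omega\delta)^\theta.\]
\item[(ii)] For every $k\geqslant1$,
\[0\leqslant1-\frac{\sigma_{k,m}}{\sigma_k}\leqslant K\,(\omega_k\delta)^\theta.\]
\end{itemize}
If $\D$ is compatible with $\Omega$, one can take $\theta=1$. For any $\D$ and $\Omega$, one can also take $\theta=1$ if $K$ is allowed to depend on an upper bound for $\mu/\lambda$.
\end{theorem}

Since $\omega_k\leqslant\omega$ whenever $\sigma_k\geqslant1$, all the eigenvalues above one have a small relative error as soon as $m$ is a large multiple of $\lambda^{-1/(2s)}\log(e+\mu/\lambda)$. No assumption is made on the type of the equation, and the case $r=s$ is included.

\subsection{Matching lower bounds}

A smooth boundary point is \emph{noncharacteristic} if $P_r$ does not vanish on the normal vector at this point.

\begin{theorem}[Exact rates]\label{thm:exact}
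Fix $\lambda\in(0,1]$. The constants in this statement may depend on $\lambda$.
\begin{itemize}
\item[(i)] For every fixed $\mu\geqslant0$, one has $\N-\N_m\asymp1/m$, with constants that may also depend on $\mu$.
\item[(ii)] Let $(\mu_m)$ be any nonnegative sequence. Then
\[\N(\lambda,\mu_m)-\N_m(\lambda,\mu_m)\to0\quad\Longleftrightarrow\quad\log(1+\mu_m)=o(m).\]
The same condition is necessary and sufficient for $\sigma_k-\sigma_{k,m}\to0$ to hold for every $k$.
\item[(iii)] Assume that $\D$ is compatible with $\Omega$, and that either
\begin{itemize}
\item[(a)] $\partial\Omega$ is $C^\infty$ and its noncharacteristic points are dense in it, or
\item[(b)] $\Omega=(-L,L)^d$ and at least one face is noncharacteristic.
\end{itemize}
Then, uniformly in $m\geqslant1$ and $\mu\geqslant0$,
\[\N-\N_m\asymp\min\Big\{1,\ \frac1m\log\Big(e+\frac{\mu}{\lambda\,m^{2(s-r)}}\Big)\Big\}.\]
\end{itemize}
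\end{theorem}

Condition (a) holds for every operator on a ball, and for every elliptic operator on a smooth domain. Part (iii) therefore covers the three examples whose effective dimension is computed by \citet[Section~3.2]{dbbb24b}: the derivative and the harmonic oscillator on an interval, and the heat equation on a disk. It also covers the transport, wave, heat, and Laplace operators on the cube. There are three regimes. The error is of order $1/m$ up to $\mu\asymp m^{2(s-r)}$, it then grows logarithmically with $\mu$, and it is of order one once $\log\mu\gtrsim m$.

\paragraph{Ideas of the proofs.}
For the upper bound, we carry the PDE from $\Omega$ to $\Omega_t$, with $t\asymp\delta$, while multiplying $a$ by only $1+O(t^\theta)$. We then convolve with a high power of the Fej\'er kernel, as in Jackson's theorem. Several ingredients are classical. Shrinking and mollifying on Lipschitz domains is done, for instance, by \citet{eg16}. Comparing the energy of a solution with that of an inward translate is the method of \citet{s98} and \citet{ss02}. Galerkin eigenvalue errors are known to be quadratic in the approximation error \citep{bo91}. To keep the constants independent of $\mu$, we cancel the commutators with H\"ormander's fundamental solution. For a general operator this gives bounded maps that need not be nearly contractive, and we obtain a contraction by averaging them over dyadic scales. The small exponent gained in this way is in the spirit of \citet{sn74}.

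For the lower bound, we show that some derivative of the residual $\D\mathscr Oh$ stays away from zero just outside $\Omega$. A trigonometric polynomial that is of relative size $e^{-\ell/2}$ inside $\Omega$ needs a distance of order $\ell/m$ to catch up.

\section{Choosing the number of Fourier modes}\label{sec:choice}

\paragraph{The logarithm is needed for polynomial weights.}
Theorem~\ref{thm:exact} keeps $\lambda$ fixed. The next example shows that the product $\omega\delta$ is the right parameter when $\lambda\to0$.

\begin{prop}[Laplace equation on the disk]\label{prop:disk}
Let $d=s=2$, $\D=\Delta$, $\mu=1$, and let $\Omega$ be the unit disk. Let $\lambda\to0$ and $m=m(\lambda)$. Then
\[
\frac{\N_m}{\N}\to1\quad\text{if}\quad\frac{m}{\lambda^{-1/4}\log(1/\lambda)}\to\infty,\qquad\quad
\frac{\N_m}{\N}\to0\quad\text{if}\quad\frac{m}{\lambda^{-1/4}\log(1/\lambda)}\to0.
\]
\end{prop}

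Here the Sobolev level $m\asymp\lambda^{-1/(2s)}$ retains a vanishing fraction of the effective dimension.

\paragraph{A logarithm is enough for the estimator.}
The tools behind Theorem~\ref{thm:upper} also control the bias caused by the truncation.

\begin{prop}[Risk of the PIKL estimator]\label{prop:risk}
Assume that $X$ has a bounded density, $\mathbb E(\varepsilon\mid X)=0$, $\mathbb E(\varepsilon^2\mid X)\leqslant\sigma_\varepsilon^2$, and $f^\star\in H^s(\Omega)$. For all $\lambda\in[1/n,1]$, $\mu\geqslant0$, and $m\geqslant1$, the PIKL estimator $\hat f$ satisfies
\[
\mathbb E\int_\Omega|\hat f-f^\star|^2d\mathbb P_X\lesssim(\lambda+\delta^{2s})\|f^\star\|^2_{H^s(\Omega)}+\mu\|\D f^\star\|_\Omega^2+\frac{\sigma_\varepsilon^2\N}{n},
\]
with a constant that also depends on the bound on the density.
\end{prop}

The term $\delta^{2s}$ is at most $\lambda$ when $m\geqslant\lambda^{-1/(2s)}\log(e+\mu/\lambda)$. \citet[Proposition~4.4]{d26} obtains a bound of this form under \eqref{eq:old} and for $s>r$, although he allows non-integer $s$ and source terms. Condition \eqref{eq:old} also implies $\delta^{2s}\lesssim\lambda$.

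\section{Conclusion and future directions}

\paragraph{Conclusion.}
The Fourier approximation of the effective dimension is of first order, and it tolerates exactly the subexponential PDE weights. For the usual equations and domains, its error is determined up to constants for all $m$ and $\mu$.

\paragraph{Open questions.}
For priors that are not compatible, we do not determine the best exponent $\theta$ that is uniform in $\mu$. The constants in Theorem~\ref{thm:exact} depend on $\lambda$, and we do not claim that the factor $\omega^d$ in Theorem~\ref{thm:upper}(i) is optimal. Variable coefficients and non-integer $s$ are not treated.

\appendix

\section{Tools on Lipschitz domains}

In the appendices, $t_0\in(0,1/4)$ is a small constant, $\Sigma_t=\{x:\dist(x,\partial\Omega)<t\}$, and $w(D)=w(-i\partial)$. We fix $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal to one on $(-2,2)^d$. A \emph{chart} is a cylinder in which, after a rotation, $\Omega=\{x_d<\gamma(x')\}$ with $\gamma$ Lipschitz.

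\subsection{Three classical results}

\begin{itemize}
\item \citep[Chapter~VI, Theorem~5]{st70} There is a linear operator $\E$ such that $\E f$ depends only on $f|_\Omega$, $\E f=f$ on $\Omega$, and $\|\E f\|_j\lesssim\|f\|_{H^j(\Omega)}$ for $0\leqslant j\leqslant s+1$.
\item \citep[Theorem~10.2.1 and Section~10.3]{h83} The operator $\D$ has a fundamental solution $E$ such that, if $Q$ is weaker than $P$, convolution with $Q(\partial)E$ maps $H^j_{\mathrm{comp}}(\mathbb R^d)$ continuously into $H^j_{\mathrm{loc}}(\mathbb R^d)$ for every $j$. Hence $E_Qg=\chi\cdot(Q(\partial)E*(\chi g))$ defines an operator bounded on every $H^j$, and $\D E_Qg=Q(\partial)g$ on $(-2,2)^d$.
\item \citep[Section~9]{ag65} Let $O=\T\setminus\bar\Omega$. If $g\in H_0^s(O)$ and $w(D)g$ agrees on $O$ with a function of $C^\infty(\T)$, then $g$ is smooth on $O$, up to any relatively open $C^\infty$ part of $\partial O$.
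\end{itemize}
We also use Leibniz's rule in the form
\begin{equation}\label{eq:leibniz}
\varphi\,Q(\partial)g=\sum_\alpha\frac{(-1)^{|\alpha|}}{\alpha!}Q^{(\alpha)}(\partial)\big((\partial^\alpha\varphi)g\big).
\end{equation}

\subsection{Inward families and proof of Proposition~\ref{prop:examples}}

Cover $\T$ by finitely many open sets $O_i$, each of which is either compactly contained in a chart or at positive distance from $\partial\Omega$. In the first case let $v_i$ be a large multiple of $-e_d$ in the coordinates of the chart. In the second let $v_i=0$. Then
\begin{equation}\label{eq:cone}
y+\tau(v_i+z)\in\Omega\qquad\text{for }y\in\Omega\cap O_i,\ |z|\leqslant2,\ 0\leqslant\tau\leqslant t_0.
\end{equation}
Let $(\chi_i)$ be a smooth nonnegative partition of unity subordinate to $(O_i)$. The maps $\Phi_t(x)=x+t\sum_i\chi_i(x)v_i$ form an inward family. Indeed, if $x=y+tz$ with $y\in\Omega$ and $|z|<1$, then $\Phi_t(x)=y+\sum_it\chi_i(x)(v_i+z)$. For small $t$, we can add these terms one at a time using \eqref{eq:cone}. Thus every Lipschitz domain has an inward family.

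(i) If $P$ is elliptic, every polynomial of degree at most $r$ is weaker than $P$, so any inward family works.

(ii) Choose the origin so that $B(0,\epsilon)\subseteq\Omega$, and let $\tau=\epsilon/(\epsilon+t)$. By convexity, $\tau\Omega_t\subseteq\Omega$. Take $\Phi_t(x)=\tau x$ near $\bar\Omega$, glued to the identity by a cutoff. Near $\bar\Omega$, $\D_t=P(\tau^{-1}\partial)$ is a combination of the homogeneous components of $P$. If $\nabla P_r$ has no nonzero real zero, then $\sum_\alpha|P^{(\alpha)}(i\xi)|\gtrsim(1+|\xi|)^{r-1}$. All components of degree less than $r$ are then weaker than $P$, and so is $P_r$, by difference.

(iii) Center the domain, and rotate it if it is a ball. Up to the order of the variables, $P(\xi)=\sum_{j\leqslant p}\alpha_j\xi_j^2+\sum_j\beta_j\xi_j+\beta_0$ with all $\alpha_j\neq0$. Near $\bar\Omega$, let $\Phi_t$ multiply the first $p$ coordinates by $\tau$ and the others by $\tau^2$. This is an inward family, since shrinking some coordinates preserves $\Omega$. The symbol of $\D_t$ is a combination of $P,1,\xi_1,\dots,\xi_p$, which lie in the span of the $P^{(\alpha)}$. \qed

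\subsection{Estimates near the boundary}

\begin{lem}[Extrapolation]\label{lem:extra}
There is $K>1$ such that, for every integer $N\geqslant1$ and $t>0$,
\begin{align}
\|g\|_{(-t,t)}&\leqslant K^N\|g\|_{(-t,0)}+(Kt/N)^N\|g^{(N)}\|_{(-t,t)}&&\text{for }g\in H^N(-t,t),\label{eq:ex1}\\
\|g\|_{\Omega_t}&\leqslant K^N\|g\|_\Omega+(Kmt/N)^N\|g\|_0&&\text{for }g\in H_m,\ t\leqslant t_0,\label{eq:ex2}\\
\|g\|_{\Omega_t}&\leqslant K(\|g\|_\Omega+t^j\|g\|_j)&&\text{for }g\in H^j,\ j\in\{0,\dots,s\}.\label{eq:ex3}
\end{align}
\end{lem}

\begin{proof}
Let $p$ be the Taylor polynomial of $g$ at $0$, of degree $N-1$. The integral form of the remainder and Young's inequality give $\|g-p\|_{(-t,t)}\leqslant(t^N/N!)\|g^{(N)}\|_{(-t,t)}$. The $j$-th Legendre polynomial is bounded by $6^j$ on $[-1,3]$, so expanding $p$ on $(-t,0)$ gives $\|p\|_{(-t,t)}\leqslant K^N\|p\|_{(-t,0)}$. With $N!\geqslant(N/e)^N$, this proves \eqref{eq:ex1}.

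For $t\leqslant t_0$, the set $\Omega_t\setminus\Omega$ is covered by the strips $0\leqslant x_d-\gamma(x')<Kt$ of finitely many charts. Apply \eqref{eq:ex1} on each vertical line and integrate the squares in $x'$. This gives \eqref{eq:ex3} for $j\geqslant1$. It also gives \eqref{eq:ex2}, since an $N$-th directional derivative of $g\in H_m$ has $L^2$-norm at most $(\sqrt dm)^N\|g\|_0$. Finally, \eqref{eq:ex3} is trivial if $j=0$ or $t>t_0$.
\end{proof}

For $\nu\geqslant1$, we write $[f]_\nu=\|f\|_\Omega+\nu^{-s}\|f\|_s$.

\begin{lem}[Boundary layers and Gibbs error]\label{lem:gibbs}
For $f\in H^s$ and $\nu\geqslant1$,
\begin{align}
\|f\|_{\Omega_t}+\nu^{-1}\|\nabla f\|_{\Omega_t}&\lesssim(1+\nu t)^s[f]_\nu&&\text{for }t>0,\label{eq:interp}\\
\|(I-\Pi_m)Cf\|_0^2&\lesssim(\nu/m)^2[f]_\nu^2+\|f\|^2_{\Sigma_{1/m}}\lesssim(\nu/m)[f]_\nu^2&&\text{for }m\geqslant\nu.\label{eq:gibbs}
\end{align}
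\end{lem}

\begin{proof}
By Parseval's identity, $\|\nabla\E f\|_0\lesssim\nu\|\E f\|_0+\nu^{1-s}\|\E f\|_s\lesssim\nu[f]_\nu$. Together with \eqref{eq:ex3}, applied to $f$ and $\nabla f$, this gives \eqref{eq:interp}.

If $|\xi_j|>m$, the mean of $|e^{i\xi_j\tau}-1|^2$ over $|\tau|<1/m$ is at least $2(1-\sin1)$. Hence $\|(I-\Pi_m)g\|_0\lesssim\sup_{|z|<1/m}\|g(\cdot+z)-g\|_0$. For $g=Cf$, the right-hand side is at most $m^{-1}\|\nabla f\|_{\Omega_{1/m}}+\|f\|_{\Sigma_{1/m}}$. This proves the first inequality in \eqref{eq:gibbs}.

It remains to show that $\|f\|_{\Sigma_t}^2\lesssim\nu t[f]_\nu^2$ for $\nu t\leqslant1$. If $\nu t\geqslant c$, use \eqref{eq:interp}. Otherwise let $\tau=t_0/\nu$. On each vertical line of a chart, centered on the boundary,
\[\sup_{(-\tau,\tau)}|f|^2\lesssim\tau^{-1}\|f\|^2_{(-\tau,\tau)}+\tau\|\partial_df\|^2_{(-\tau,\tau)}.\]
Integrating over a strip of width $Kt$ and using \eqref{eq:interp} on $\Omega_\tau$ gives the claim.
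\end{proof}

\subsection{A positive filter}

\begin{lem}[Jackson-type kernel]\label{lem:filter}
There are a probability density $\phi\in H_m$ and a number $t\asymp\delta$, with $t\geqslant1/m$, such that
\[\int_{|z|>t}|z|^j\phi(z)\,dz\lesssim e^{-\ell}m^{-j}\qquad\text{for }0\leqslant j\leqslant s+1,\]
where $z$ ranges over $[-\pi,\pi]^d$.
\end{lem}

\begin{proof}
Let $N=\lceil\ell\rceil+s+1$, $p=\lfloor m/N\rfloor+1$, and $G(y)=\sin(py/2)/(p\sin(y/2))$. Then $G^{2N}$ is a trigonometric polynomial of degree $N(p-1)\leqslant m$. On $[-\pi,\pi]$ we have $G(y)\geqslant1-p^2y^2/8$ and $|G(y)|\leqslant\pi/(p|y|)$. The first bound gives $\int G^{2N}\geqslant1/(p\sqrt N)$. By the second, the density $\phi_1=G^{2N}/\int G^{2N}$ satisfies
\[\int_{|y|>e\pi/p}|y|^j\phi_1(y)\,dy\lesssim\sqrt N\,p^{-j}e^{-2N}\lesssim m^{-j}e^{-N},\]
since $1/p<N/m$. Take $\phi=\phi_1^{\otimes d}$ and $t=e\pi\sqrt d\,N/m$.
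\end{proof}

\section{Upper bounds}

Let $a_t(f)=\lambda\|f\|_s^2+\mu\|\D f\|^2_{\Omega_t}$.

\subsection{Carrying the PDE across the boundary}

\begin{lem}[Corrected mollifiers]\label{lem:S}
For $0<t\leqslant t_0$ there is a linear operator $S_t$ such that, for $j\in\{0,\dots,s\}$ and $\nu\geqslant1$,
\begin{gather}
\|S_tf\|_j\lesssim\|f\|_j,\qquad\|S_tf-f\|_j\lesssim t\|f\|_{j+1},\qquad\|S_tf\|_{j+1}\lesssim t^{-1}\|f\|_j,\label{eq:S1}\\
\|\D S_tf\|_{\Omega_t}\leqslant(1+Kt)\|\D f\|_\Omega,\qquad\|S_tf-f\|_\Omega\lesssim\min(1,\nu t)[f]_\nu.\label{eq:S2}
\end{gather}
\end{lem}

\begin{proof}
Let $\psi$ be a smooth probability density supported in the unit ball. Put $f_i(x)=\int\psi(z)f(x+t(v_i+z))\,dz$ and $J^\alpha f=\sum_i(\partial^\alpha\chi_i)f_i$. By \eqref{eq:cone}, the restriction of $J^\alpha f$ to $\Omega_t$ depends only on $f|_\Omega$. Define
\[S_tf=J^0f+\sum_{\alpha\neq0}\frac{(-1)^{|\alpha|}}{\alpha!}E_{P^{(\alpha)}}J^\alpha\E f.\]
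The maps $f\mapsto f_i$ satisfy the bounds \eqref{eq:S1}. Moreover $J^0f-f=\sum_i\chi_i(f_i-f)$, and $J^\alpha f=\sum_i(\partial^\alpha\chi_i)(f_i-f)$ for $\alpha\neq0$. Hence $S_t$ satisfies \eqref{eq:S1}.

By \eqref{eq:leibniz}, $\D S_tf=\sum_i\chi_i\D f_i=J^0\D f$ on $\Omega_t$. By Jensen's inequality and \eqref{eq:cone},
\[\|J^0g\|^2_{\Omega_t}\leqslant\int_\Omega|g(y)|^2\sum_i\int\psi(z)\chi_i(y-t(v_i+z))\,dz\,dy\leqslant(1+Kt)\|g\|_\Omega^2.\]
Finally, $S_tf-f=(S_t-I)\E f$ on $\Omega$. Its norm is $\lesssim\min(\|\E f\|_0,t\|\E f\|_1)\lesssim\min(1,\nu t)[f]_\nu$.
\end{proof}

The operators $S_t$ may multiply the Sobolev norm by a constant. The next result removes this loss.

\begin{prop}[Almost contractive extension]\label{prop:U}
There are $\theta\in(0,1/2]$ and linear operators $U_t$, $0<t\leqslant t_0$, uniformly bounded on $H^s$, such that for all $\lambda,\mu$, and $\nu\geqslant1$,
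\begin{equation}\label{eq:U}
a_t(U_tf)\leqslant(1+Kt^\theta)\,a(f),\qquad\|U_tf-f\|_\Omega\lesssim(\nu t)^\theta[f]_\nu.
\end{equation}
In the two special cases of Theorem~\ref{thm:upper}, \eqref{eq:U} holds with $\theta=1$ for operators of the form $U_tf=f\circ\Phi_t-T_tf$, where $(\Phi_t)$ is an inward family, $\|T_tf\|_0\lesssim t\|f\|_\Omega$, and $\|U_tf\|_s\leqslant(1+Kt)\|f\|_s$. In the compatible case, moreover, $\D U_tf=(\D f)\circ\Phi_t$ on $\Omega_t$.
\end{prop}

\begin{proof}
\emph{The special cases.} Since $w$ is a polynomial, $\|f\|_s^2$ is the integral of a constant-coefficient form in the derivatives of $f$ of order at most $s$. Composition with $\Phi_t$ changes its coefficients by $O(t)$, so $\|f\circ\Phi_t\|_s\leqslant(1+Kt)\|f\|_s$. A change of variables gives $\|(\D f)\circ\Phi_t\|_{\Omega_t}\leqslant(1+Kt)\|\D f\|_\Omega$. Also,
\begin{equation}\label{eq:comp}
\|f\circ\Phi_t-f\|_\Omega\leqslant\|(\E f)\circ\Phi_t-\E f\|_0\lesssim t\|\nabla\E f\|_0\lesssim\nu t[f]_\nu.
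\end{equation}
If $\mu/\lambda$ is bounded, take any inward family and $T_t=0$. Then \eqref{eq:U} follows from the bound $\|\D(f\circ\Phi_t)-(\D f)\circ\Phi_t\|_0\lesssim t\|f\|_s$.

In the compatible case, let $(Q_j)$ be a basis of the polynomials weaker than $P$. Since $\D_0=\D$, compatibility and \eqref{eq:leibniz} give smooth functions $b_j(t,x)$ on $[0,t_0]\times\T$ such that $(\D-\D_t)g=t\sum_jQ_j(\partial)(b_jg)$ near $\bar\Omega$. Set
\[T_tf=t\sum_jE_{Q_j}\big(b_j\cdot(\E f)\circ\Phi_t\big).\]
As $(\E f)\circ\Phi_t=f\circ\Phi_t$ on $\Omega_t$, we get $\D U_tf=(\D f)\circ\Phi_t$ there. The other claims follow from $\|T_tf\|_j\lesssim t\|f\|_{H^j(\Omega)}$ for $j=0,s$.

\emph{The general case.} Put $S_\tau=0$ for $\tau>t_0$. Then \eqref{eq:S1} and \eqref{eq:S2} hold for all $\tau>0$, with $1+K\min(1,\tau)$ in place of $1+K\tau$. For $\theta\in(0,1/2]$ to be chosen, let
\[t_l=2^lt,\qquad p_l=(1-2^{-\theta})2^{-\theta l},\qquad U_t=\sum_{l\geqslant0}p_lS_{t_l}.\]
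The $p_l$ sum to one, and $\sum_lp_l\min(1,\nu t_l)\lesssim(\nu t)^\theta$. So \eqref{eq:S2} gives the second bound in \eqref{eq:U}, as well as $\|\D U_tf\|_{\Omega_t}\leqslant(1+Kt^\theta)\|\D f\|_\Omega$. It suffices to prove that $U_t$ is a contraction of $H^s$ for small $\theta$.

For $i\in\mathbb Z$, let $\Delta_i$ be the projection on the frequencies with $1/2<t_iw(\xi)^{1/(2s)}\leqslant1$. The projection $L_l=\sum_{i\geqslant l}\Delta_i$ satisfies \eqref{eq:S1} with $t_l$ in place of $t$. Hence $B_l=S_{t_l}-L_l$ satisfies
\[\|B_lf\|_j\lesssim t_l\|f\|_{j+1},\qquad\|B_lf\|_{j+1}\lesssim t_l^{-1}\|f\|_j\qquad\text{for }j=s-1,s.\]
Since $\|\Delta_if\|_{j+1}\asymp t_i^{-1}\|\Delta_if\|_j$, both $B_l\Delta_i$ and $\Delta_iB_l$ have norm $\lesssim2^{-|l-i|}$ on $H^s$. Taking a geometric mean,
\[\|\Delta_iB_l\Delta_j\|_{H^s\to H^s}\lesssim2^{-(|l-i|+|l-j|)/2}.\]
Now $U_t=I-W+B$, where $B=\sum_lp_lB_l$ and $W=\sum_iW_i\Delta_i$ with $W_i=\min(1,2^{-\theta(i+1)})$. For $l\geqslant0$,
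\[p_l=(2^\theta-1)W_l\leqslant\theta\,2^{\theta(|l-i|+|l-j|)/2}\sqrt{W_iW_j}.\]
As $\theta\leqslant1/2$, the Cauchy--Schwarz and Young inequalities give
\begin{align*}
|\langle Bf,g\rangle_s|&\leqslant K\theta\sum_l\Big(\sum_j2^{-|l-j|/4}\sqrt{W_j}\|\Delta_jf\|_s\Big)\Big(\sum_i2^{-|l-i|/4}\sqrt{W_i}\|\Delta_ig\|_s\Big)\\
&\leqslant K_1\theta\,\|W^{1/2}f\|_s\|W^{1/2}g\|_s,
\end{align*}
where $K_1$ depends on neither $\theta$ nor $t$. With $\theta=\min(1/2,1/K_1)$, we obtain
\[|\langle U_tf,g\rangle_s|\leqslant\|(I-W)^{1/2}f\|_s\|(I-W)^{1/2}g\|_s+\|W^{1/2}f\|_s\|W^{1/2}g\|_s\leqslant\|f\|_s\|g\|_s.\qedhere\]
\end{proof}

\subsection{Approximation by trigonometric polynomials}

Let $b(f)=\|f\|_\Omega^2+a(f)$, so that $[f]_\omega^2\leqslant2b(f)$. Take $\phi$ and $t$ from Lemma~\ref{lem:filter}, let $\kappa=1+2\sqrt d$, and assume that $\omega t\leqslant t_0/\kappa$. Let $\psi_t$ be the uniform density on $[-2t,2t]^d$, and define $Vf=\psi_t*U_{\kappa t}f\in H^{s+1}$. By \eqref{eq:U} and \eqref{eq:interp},
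\begin{equation}\label{eq:V}
\|Vf-f\|_\Omega\lesssim\|U_{\kappa t}f-f\|_\Omega+t\|\nabla U_{\kappa t}f\|_{\Omega_{\kappa t}}\lesssim(\nu t)^\theta[f]_\nu\qquad\text{for }1\leqslant\nu\leqslant1/t.
\end{equation}

\begin{lem}[Distance to $H_m$]\label{lem:key}
For every $u\in H^s$,
\[\min_{v\in H_m}b(u-v)\lesssim(\omega t)^\theta\,b(u)+|\Re\,b(u,u-Vu)|.\]
\end{lem}

\begin{proof}
Let $F=Vu$. Since $(\sin x/x)^2\leqslant(1+x^2/3)^{-1}$, convolution with $\psi_t$ has a multiplier whose square is at most $(1+t^2|\xi|^2)^{-1}$. Apply Parseval's identity to $U_{\kappa t}u$ and to $\mathbf 1_{\Omega_{\kappa t}}\D U_{\kappa t}u$. The convolution of the latter with $\psi_t$ equals $\D F$ on $\Omega_t$, so
\[a_t(F)+t^2\sum_ja_t(\partial_jF)\leqslant a_{\kappa t}(U_{\kappa t}u)\leqslant(1+Kt^\theta)a(u).\]
By \eqref{eq:V}, $\|F\|_\Omega^2\leqslant\|u\|_\Omega^2+K(\omega t)^\theta b(u)$. Thus $b(F)\lesssim b(u)$, and the identity $b(u-F)=b(F)-b(u)+2\Re\,b(u,u-F)$ yields
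\begin{equation}\label{eq:gain}
b(u-F)+t^2\sum_ja_t(\partial_jF)\leqslant K(\omega t)^\theta b(u)+2\Re\,b(u,u-F).
\end{equation}

Take $v=\phi*F\in H_m$. For every $g\in H^1$, $\|g-\phi*g\|_\Omega\leqslant\int|z|\,\|\nabla g\|_{\Omega_{|z|}}\phi(z)\,dz$. With $g=F$, \eqref{eq:interp} and Lemma~\ref{lem:filter} give $\|F-v\|_\Omega\lesssim\omega t[F]_\omega$. With $g=\D F$, we use \eqref{eq:ex3} with $j=q$ on the region $|z|>t$ and obtain
\[\|\D(F-v)\|_\Omega\lesssim t\|\nabla\D F\|_{\Omega_t}+e^{-\ell}m^{-q-1}\|\nabla F\|_s.\]
Finally, $\|F-v\|_s\lesssim t\|\nabla F\|_s$. By the definition of $\ell$, $\mu m^{-2q}\leqslant\lambda e^\ell$. Therefore
\[b(F-v)\lesssim(\omega t)^2b(u)+t^2\sum_ja_t(\partial_jF),\]
and \eqref{eq:gain} concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Both bounds are trivial unless $\omega\delta$, respectively $\omega_k\delta$, is small, which we now assume. Let $R:(H^s,b)\to L^2(\T)$ be the map $Rf=Cf$, and let $\mathcal P$ be the $b$-orthogonal projection on $H_m$. By \eqref{eq:minmax}, the nonzero eigenvalues of $RR^*$ are $\eta_k=\sigma_k/(1+\sigma_k)$.

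\paragraph{Eigenvalues.}
If $u=R^*h$, then $b(u)\leqslant\|h\|_0^2$ and $b(u,u-Vu)=\langle h,u-Vu\rangle_\Omega$. So Lemma~\ref{lem:key} and \eqref{eq:V} give
\begin{equation}\label{eq:op}
\|RR^*-R\mathcal PR^*\|=\|(I-\mathcal P)R^*\|^2\lesssim(\omega t)^\theta.
\end{equation}
Fix $k$. Multiplying $(\lambda,\mu)$ by $\sigma_k$ is allowed, because $\lambda\sigma_k\leqslant1$. It changes none of $\delta$, $\omega_k$, $\mu/\lambda$, and $\sigma_{k,m}/\sigma_k$. We may thus assume that $\sigma_k=1$, so that $\omega=\omega_k$ and $\eta_k=1/2$.

By \eqref{eq:op} and Weyl's inequality, there is a $k$-dimensional subspace of $H_m$ on which $\|f\|_\Omega^2\geqslant(\frac12-K(\omega t)^\theta)b(f)$. On this subspace, by the definition of $b$ and by \eqref{eq:gibbs} with $\nu=\omega$,
\[a(f)\leqslant\big(\tfrac12+K(\omega t)^\theta\big)b(f),\qquad\|\Pi_mCf\|_0^2\geqslant\big(\tfrac12-K(\omega t)^\theta\big)b(f).\]
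Now (ii) follows from \eqref{eq:minmax}.

\paragraph{Effective dimension.}
We return to the original weights. We have $\eta_k=(1+(\omega_k/\omega)^{2s})^{-1}$, and at most $K(2^j\omega)^d$ indices satisfy $\omega_k\leqslant2^j\omega$. By (ii),
\[\N-\N_m\leqslant\sum_k\eta_k\Big(1-\frac{\sigma_{k,m}}{\sigma_k}\Big)\lesssim\omega^d(\omega\delta)^\theta\sum_{j\geqslant0}2^{j(d+\theta-2s)}.\]
This proves (i), except when $\theta=1$ and $2s=d+1$.

\paragraph{The borderline case.}
Let $\theta=1$ and $2s=d+1$. Let $(u_k)$ be $b$-orthonormal, with $R^*Ru_k=\eta_ku_k$. Then $\|u_k\|_\Omega^2=\eta_k$, $[u_k]_{\omega_k}^2\leqslant4\eta_k$, and $\eta_kb(u_k,\cdot)=\langle u_k,\cdot\rangle_\Omega$. We have $\N=\|R\|_\HS^2$. Also $\N_m\geqslant\|\Pi_mR\mathcal P\|_\HS^2$, by \eqref{eq:minmax} and the inequality $\|\Pi_mCf\|_0^2+a(f)\leqslant b(f)$. Hence
\begin{equation}\label{eq:trace}
\N-\N_m\leqslant\|R(I-\mathcal P)\|^2_\HS+\|(I-\Pi_m)R\|^2_\HS=\sum_k\Big(\eta_kb(u_k-\mathcal Pu_k)+\|(I-\Pi_m)Cu_k\|_0^2\Big).
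\end{equation}
By Proposition~\ref{prop:U}, $Vf$ is an average of functions $f\circ\Psi$, with $\Psi=\Phi_{\kappa t}(\cdot-z)$, plus a term of $L^2$-norm $\lesssim t\|f\|_\Omega$. Each $\Psi$ is $O(t)$-close to the identity in $C^1$, maps $\Omega$ into itself, and satisfies $\Omega\setminus\Psi(\Omega)\subseteq\Sigma_{Kt}$. We use the identity
\[2\Re\langle f,f-f\circ\Psi\rangle_\Omega=\|f\|_\Omega^2-\|f\circ\Psi\|_\Omega^2+\|f-f\circ\Psi\|_\Omega^2.\]
A change of variables and the argument of \eqref{eq:comp} give, for all $\nu\geqslant1$,
\[|\Re\langle f,f-Vf\rangle_\Omega|\lesssim t\|f\|_\Omega^2+\|f\|^2_{\Sigma_{Kt}}+(\nu t)^2[f]_\nu^2.\]
If $\omega_kt\leqslant1$, apply this bound and \eqref{eq:gibbs} with $\nu=\omega_k$, together with Lemma~\ref{lem:key}. Otherwise bound the $k$-th term of \eqref{eq:trace} by $2\eta_k$. In both cases this term is at most a constant times
\[\eta_k\,\omega t+\eta_k\min(1,\omega_kt)^2+\|u_k\|^2_{\Sigma_{Kt}}.\]
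The first terms sum to $\N\omega t\lesssim\omega^{d+1}t$. The second ones sum to $\lesssim\omega^d\sum_{j\geqslant0}2^{-j}\min(1,2^j\omega t)^2\lesssim\omega^{d+1}t$. For the third, Bessel's inequality and the Sobolev embedding give $\sum_k|u_k(x)|^2\lesssim1/\lambda=\omega^{d+1}$, and $\Sigma_{Kt}$ has measure $\lesssim t$. Thus $\N-\N_m\lesssim\omega^{d+1}\delta$. \qed

\section{Lower bounds}

In this appendix $\lambda$ is fixed and constants may depend on it. They never depend on $\mu$ or $m$.

\subsection{Two sources of error}

For $h\in L^2(\Omega)$, extended by zero, write $u_\mu=\mathscr Oh$. Note that $a(u_\mu)\leqslant\|h\|_0^2/\lambda$.

\begin{lem}[Gibbs and Galerkin errors]\label{lem:low}
One has $\N-\N_m\asymp\sum_k(\sigma_k-\sigma_{k,m})$. Moreover,
\[\N-\N_m\gtrsim\frac1m\qquad\text{and}\qquad\|h\|_0^2\,(\N-\N_m)\gtrsim\min_{v\in H_m}a(u_\mu-v).\]
\end{lem}

\begin{proof}
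The first claim holds because $\sigma_{k,m}\leqslant\sigma_k\leqslant1/\lambda$. Define $R$ and $\mathcal P$ as before, but with $a$ in place of $b$. Then
\[\sum_k(\sigma_k-\sigma_{k,m})=\|R\|_\HS^2-\|\Pi_mR\mathcal P\|_\HS^2\geqslant\max\big\{\|(I-\mathcal P)R^*\|^2,\ \|(I-\Pi_m)R\|^2\big\}.\]
As $R^*h=u_\mu$, the last claim follows.

Choose $\zeta\in\mathbb C^d$ with $P(\zeta)=0$, and let $f=\chi e^{\zeta\cdot x}$ and $g=Cf$. Then $a(f)$ does not depend on $\mu$, so $\N-\N_m\gtrsim\epsilon_m:=\|(I-\Pi_m)g\|_0^2$. By \eqref{eq:gibbs}, $\epsilon_m\lesssim1/m$ for all $m$. A dyadic summation then gives $\|\nabla\Pi_mg\|_0^2\lesssim m$. In $\mathbb R^d$, the function $\tau\mapsto|\Omega\triangle(\Omega+\tau e_1)|$ is subadditive and equals $2|\Omega|$ for $\tau\geqslant\pi$. It is thus at least $c\tau$ on $[0,1]$. Since $|g|\geqslant c$ on $\Omega$,
\[c\tau\leqslant\|g(\cdot+\tau e_1)-g\|_0^2\leqslant K\tau^2m+4\epsilon_m.\]
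Taking for $\tau$ a small multiple of $1/m$ gives $\epsilon_m\gtrsim1/m$.
\end{proof}

\subsection{The limit of a large PDE weight}\label{app:limit}

Let $\mathcal V=\{f\in H^s:\D f=0\text{ on }\Omega\}$ and $\Z=\{f\in H^s:f=0\text{ on }\Omega\}\subseteq\mathcal V$. Orthogonality refers to $\langle\cdot,\cdot\rangle_s$. Since $\Omega$ is Lipschitz, $\Z=H_0^s(\T\setminus\bar\Omega)$. So $\Z^\perp$ consists of the $f\in H^s$ with $w(D)f=0$ outside $\bar\Omega$. It contains every $u_\mu$. When $P(\zeta)=0$, let $f_\zeta$ be the projection of $\chi e^{\zeta\cdot x}$ on $\Z^\perp$. It equals $e^{\zeta\cdot x}$ on $\Omega$, so it is a nonzero element of $\mathcal V\cap\Z^\perp$.

Let $A\geqslant0$ be the bounded operator on $H^s$ with $\langle Af,f\rangle_s=\|\D f\|_\Omega^2$. Then $u_\mu=(I+\mu A/\lambda)^{-1}u_0$. By the spectral theorem, $u_\mu$ converges in $H^s$, as $\mu\to\infty$, to the projection $u_\infty$ of $u_0$ on $\ker A=\mathcal V$. For $f\in\mathcal V$ we have $\lambda\langle u_\infty,f\rangle_s=\langle h,f\rangle_\Omega$. Hence, as $h$ varies, \emph{the functions $u_\infty$ are dense in $\mathcal V\cap\Z^\perp$}.

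\subsection{Proof of Theorem~\ref{thm:exact}(i) and (ii)}

Part (i) follows from Lemma~\ref{lem:low} and the last assertion of Theorem~\ref{thm:upper}. In (ii), the two kinds of convergence are equivalent, by Lemma~\ref{lem:low} and the summable bound $\sigma_k\lesssim k^{-2s/d}$. If $\log(1+\mu_m)=o(m)$, then $\delta\to0$ and Theorem~\ref{thm:upper} applies.

Conversely, suppose that $\N-\N_m\to0$ while $\mu_m\geqslant e^{4\alpha m}$ along a subsequence, for some $\alpha>0$. Fix $h$. By Lemma~\ref{lem:low}, there are $v_m\in H_m$ with $a(u_{\mu_m}-v_m)\to0$. Along the subsequence, $v_m\to u_\infty$ in $H^s$ and $\|\D v_m\|_\Omega=O(e^{-2\alpha m})$. Apply \eqref{eq:ex2} to $\D v_m$, with $N=\lceil\beta m\rceil$, where $K^\beta=e^\alpha$, and with $t=\min(t_0,\beta/(2K))$. We get $\|\D v_m\|_{\Omega_t}\to0$, so $\D u_\infty=0$ on $\Omega_t$.

As $t$ does not depend on $h$, density gives $\D f_\zeta=0$ on $\Omega_t$. The distribution $w(D)f_\zeta$ is supported in $\bar\Omega$ and is annihilated by $\D$ on $\Omega_t$. Seen on $\mathbb R^d$, it is thus a compactly supported solution of the PDE. Its Fourier transform is entire and vanishes wherever $P(i\xi)\neq0$, so $w(D)f_\zeta=0$. This forces $f_\zeta=0$, a contradiction. \qed

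\subsection{The residual just outside the domain}

Consider a chart in which $\gamma$ is smooth, and a test function $\varphi$ on its base. Viewing $f$ as a periodic function on $\mathbb R^d$, define
\[(\Gamma f)(y)=\int\varphi(x')\,(\D f)(x',\gamma(x')+y)\,dx',\qquad y\in\mathbb R.\]
If $d=1$, there is no integral.

\begin{lem}[Nondegeneracy]\label{lem:nondeg}
Under (a) or (b), one can choose the chart, $\varphi$, $h\in L^2(\Omega)$, and $\mu_0,y_1>0$ such that $\|\Gamma u_\mu\|_{(0,y)}\gtrsim y^{q+1/2}$ for all $\mu\geqslant\mu_0$ and $0<y\leqslant y_1$.
\end{lem}

\begin{proof}
\emph{Step 1: averages are smooth.} For $f\in\Z^\perp$, let $F_\varphi(y)=\int\varphi(x')f(x',\gamma(x')+y)\,dx'$. In the coordinates $(x',y)$, the coefficients of $w(D)$ are smooth and independent of $y$, and that of $\partial_y^{2s}$ does not vanish. Dividing by it and integrating by parts in $x'$, we find test functions $\varphi_j$ such that $F_\varphi^{(2s)}=\sum_{j<2s}F_{\varphi_j}^{(j)}$ on a fixed interval $(0,y_0)$. So $F_\varphi$ is a polynomial of degree less than $2s$ plus $(2s-j)$-fold primitives of the $F_{\varphi_j}$. On $(0,y_0)$, this gives
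\[\|F_\varphi\|_{H^{k+1}}\leqslant K_k\Big(\|F_\varphi\|_{L^2}+\sum_j\|F_{\varphi_j}\|_{H^k}\Big).\]
By induction on $k$, for all test functions at once, $f\mapsto F_\varphi$ is continuous from $\Z^\perp$ to every $C^k[0,y_0]$. The same holds for $\Gamma$, since $\Gamma f$ is a finite sum of derivatives of such averages.

\emph{Step 2: a jump exists.} By boundary regularity, $f_\zeta$ is smooth on each side of any smooth part of $\partial\Omega$. Its derivatives of order less than $s$ match across that part. We claim that, for some $\zeta$, the $s$-th normal derivative jumps at a noncharacteristic point.

Assume (a), and take any zero $\zeta$ of $P$. If the claim fails, the jump vanishes on all of $\partial\Omega$ by density, so $f_\zeta\in H^{s+1}$. Then each $\partial_jf_\zeta-\zeta_jf_\zeta$ lies in $\Z\cap\Z^\perp=\{0\}$. Hence $f_\zeta$ is a nonzero multiple of a single Fourier mode, and $w(D)f_\zeta$ vanishes nowhere. This contradicts $f_\zeta\in\Z^\perp$.

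Assume (b), with $d\geqslant2$ and, say, $P_r(e_d)\neq0$. For $n\geqslant1$, choose $\tau_n$ such that $\zeta_n=n(ie_1+\tau_ne_d)$ is a zero of $P$. The $\tau_n$ are bounded. After passing to a subsequence, and reflecting $x_d$ if necessary, we have $\Re\tau_n\geqslant0$ and $\tau_n\to\tau$. Let $f_n=e^{-n\tau_nL}f_{\zeta_n}$.

Cut off $e^{inx_1+n\tau_n(x_d-L)}$ within distance $1/n$ of $\Omega$. This gives a function $\tilde f_n$, equal to $f_n$ on $\Omega$ and supported in $\Omega_{1/n}$, with $|\partial^\alpha\tilde f_n|\lesssim n^{|\alpha|}$ for $|\alpha|\leqslant s$. Its projection on $\Z$ is $g_n=\tilde f_n-f_n$. Since the inner product is the integral of a differential form and $|\Omega_{1/n}\setminus\Omega|\lesssim1/n$,
\[\|g_n\|_s^2=\langle\tilde f_n,g_n\rangle_s\lesssim n^{s-1/2}\|g_n\|_s.\]
For a test function $\varphi$ on the face $x_d=L$, set
\[F_{n,\varphi}(y)=\int\varphi(x')e^{-inx_1}f_n(x',L+y/n)\,dx',\qquad0<y<n.\]
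The contribution of $\tilde f_n$ is bounded. That of $g_n$ vanishes at $0$ together with its first $s-1$ derivatives, and its $s$-th derivative is bounded in $L^2$. Thus $|F_{n,\varphi}(y)|\leqslant K_\varphi(1+y)^s$.

Let $w_{2s}$ be the principal part of $w$. The equation $w(D)f_n=0$ shows that $w_{2s}(e_1-ie_d\partial_y)F_{n,\varphi}$ is a combination of the $F^{(j)}_{n,\partial^\alpha\varphi}$, with $j<2s$ and $|\alpha|\leqslant2s$, whose coefficients are $O(1/n)$. By the induction of Step~1, $F_{n,\varphi}$ is bounded in every $C^k[0,Y]$. Take $\int\varphi=1$. A subsequence converges in these spaces to a solution $F$ of $w_{2s}(e_1-ie_d\partial_y)F=0$ with polynomial growth on $[0,\infty)$.

Since $w_{2s}$ is real and positive on $\mathbb R^d\setminus\{0\}$, this equation has $s$ characteristic roots $z_1,\dots,z_s$ with negative real part and $s$ with positive real part. The growth bound forces $\prod_j(\partial_y-z_j)F=0$. If no $f_n$ had a jump on the face, we would have $F^{(j)}(0)=\tau^j$ for all $j\leqslant s$, and so $\prod_j(\tau-z_j)=0$. This contradicts $\Re\tau\geqslant0$, and the claim is proved.

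\emph{Step 3: conclusion.} Take a chart around the point found in Step~2. Outside $\Omega$, $f_\zeta-e^{\zeta\cdot x}$ vanishes to order $s$ at $y=0$. Therefore
\[\partial_y^q\D f_\zeta\big|_{y=0^+}=P_r(-\nabla\gamma,1)\ \partial_y^s(f_\zeta-e^{\zeta\cdot x})\big|_{y=0^+},\]
with $P_r$ written in the coordinates of the chart. This function of $x'$ is not identically zero, so $(\Gamma f_\zeta)^{(q)}(0^+)\neq0$ for some $\varphi$. By Step~1 and Appendix~\ref{app:limit}, there is $h$ with $(\Gamma u_\infty)^{(q)}(0^+)=2$. Then $\Re(\Gamma u_\mu)^{(q)}\geqslant1$ on some interval $[0,y_1]$, for all large $\mu$. Test this inequality against $\beta(\cdot/y)$, where $\beta$ is a smooth probability density with compact support in $(0,1)$. After $q$ integrations by parts we get $y\lesssim y^{1/2-q}\|\Gamma u_\mu\|_{(0,y)}$.
\end{proof}

\begin{lem}[Residual in a boundary layer]\label{lem:layer}
Let $\D$ be compatible with $\Omega$, and fix $h$. For $\mu>0$ and $t\leqslant t_0/2$,
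\[\|\D u_\mu\|_{\Omega\cap\Sigma_t}\lesssim\mu^{-1/2}t^{1/2},\qquad\|\D u_\mu\|_{\Sigma_t}\lesssim(\mu^{-1/2}+t^q)\,t^{1/2}.\]
\end{lem}

\begin{proof}
Write $u=u_\mu$ and $A_t=\Omega\setminus\Phi_t(\Omega)$, for $t\leqslant t_0$. By Proposition~\ref{prop:U}, $a(U_tu)\leqslant(1+Kt)(a(u)-\mu\|\D u\|_{A_t}^2)$ and $\|u-U_tu\|_\Omega\lesssim t$. Since $a(u-U_tu)=a(U_tu)-a(u)+2\Re\langle h,u-U_tu\rangle_\Omega$, we get
\[a(u-U_tu)+\mu\|\D u\|^2_{A_t}\lesssim t.\]
For $x\in\Omega$, the set $\Phi_t(B(x,t))\subseteq\Omega$ contains $B(\Phi_t(x),t/2)$. So $\Omega\cap\Sigma_{t/2}\subseteq A_t$, which proves the first bound. Next, \eqref{eq:ex3} shows that every $f\in H^s$ satisfies
\begin{equation}\label{eq:res}
\|\D f\|_{\Omega_t}\lesssim(\mu^{-1/2}+t^q)\,a(f)^{1/2}.
\end{equation}
Since $\Phi_t(\Omega_t\setminus\Omega)\subseteq A_t$, we have $\|\D U_tu\|_{\Omega_t\setminus\Omega}\lesssim\|\D u\|_{A_t}$. Adding \eqref{eq:res} for $f=u-U_tu$ gives the second bound.
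\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(iii)}

The upper bound follows from Theorem~\ref{thm:upper} and $\N\lesssim1$. Let $\bar\ell=\min(\ell,m)$ and $\bar\delta=\bar\ell/m=\min(1,\delta)$. If $\bar\ell\leqslant\ell_0$, where $\ell_0$ is a large constant chosen below, the bound $\N-\N_m\gtrsim1/m$ suffices. So assume that $\bar\ell>\ell_0$. Then $\mu\geqslant\mu_0$ and
\begin{equation}\label{eq:mu}
\mu^{-1/2}\lesssim m^{-q}e^{-\ell/2}\leqslant\bar\delta^{\,q}e^{-\bar\ell/2}.
\end{equation}
Take $h$ and $\Gamma$ from Lemma~\ref{lem:nondeg}. Let $v$ be the $a$-orthogonal projection of $u=u_\mu$ on $H_m$, and let $\epsilon^2=a(u-v)$. By Lemma~\ref{lem:low}, it is enough to show that $\epsilon^2\gtrsim\bar\delta$. We may assume that $\epsilon^2\leqslant\bar\delta$.

The function $p(y)=\bar\delta^{-q}(\Gamma v)(\bar\delta y)$ is a trigonometric sum with frequencies in $[-\sqrt d\,\bar\ell,\sqrt d\,\bar\ell]$. For $t$ at most a small constant $t_1\leqslant\min(y_1,t_0/2)$, we have $\|\Gamma f\|_{(-t,t)}\lesssim\|\D f\|_{\Sigma_t}$ and $\|\Gamma f\|_{(-t,0)}\lesssim\|\D f\|_{\Omega\cap\Sigma_t}$. Write $v=u-(u-v)$, and use Lemma~\ref{lem:layer}, \eqref{eq:res}, \eqref{eq:mu}, and $\|\D(u-v)\|_\Omega\leqslant\mu^{-1/2}\epsilon$. This gives
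\begin{equation}\label{eq:p}
\|p\|_{(-t_1,0)}\lesssim e^{-\bar\ell/2},\qquad\|p\|_{(-Y,Y)}\lesssim Y^{q+1/2}\quad\text{for }1\leqslant Y\leqslant t_1/\bar\delta.
\end{equation}
The second bound also holds for $Y>t_1/\bar\delta$. Indeed, by periodicity, $\|\Gamma v\|_{(-t,t)}\lesssim t^{1/2}\|v\|_s\lesssim t^{q+1/2}$ for $t\geqslant t_1$.

It follows that $g(y)=p(y)(\sin y/y)^{q+1}$ satisfies $\|g\|_{\mathbb R}\lesssim1$. Its Fourier transform is supported in $[-K\bar\ell,K\bar\ell]$, so $\|g^{(N)}\|_{\mathbb R}\lesssim(K\bar\ell)^N$ for every $N$. By \eqref{eq:ex1} and \eqref{eq:p}, for $\tau\leqslant t_1$,
\[\|p\|_{(0,\tau)}\lesssim\|g\|_{(0,\tau)}\lesssim K^Ne^{-\bar\ell/2}+(K\tau\bar\ell/N)^N.\]
Take $N=\lceil\beta\bar\ell\rceil$, where $K^\beta=e^{1/4}$, and $\tau=\min(t_1,\beta/(2K))$. Then $\|p\|_{(0,\tau)}\lesssim e^{-c\bar\ell}$. By Lemma~\ref{lem:nondeg} and \eqref{eq:res},
\[\tau^{q+1/2}\lesssim\bar\delta^{-q-1/2}\|\Gamma u\|_{(0,\tau\bar\delta)}\lesssim e^{-c\bar\ell}+\epsilon\,\bar\delta^{-1/2}.\]
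Neither $\tau$ nor the constants depend on $\ell_0$. For $\ell_0$ large enough, we obtain $\epsilon^2\gtrsim\bar\delta$. \qed

\section{Proofs for Section~\ref{sec:choice}}

\subsection{Proof of Proposition~\ref{prop:disk}}

Here $q=0$ and $\ell=\log(e+\omega^4)$, so the two regimes are $\omega\delta\to0$ and $\omega\delta\to\infty$. On the span of the functions $\E(x_1+ix_2)^j$, $0\leqslant j<k$, we have $\Delta f=0$ on $\Omega$ and, by orthogonality of the monomials, $\|f\|_s\lesssim k^2\|f\|_\Omega$. Hence $\omega_k\lesssim k$ and $\N\gtrsim\omega$.

Let $0\leqslant t\leqslant t_0$, with the convention $\Omega_0=\Omega$, and let $k\geqslant2$. On the disk $\Omega_t$, write $f=f_1+f_2$, where $f_2\in H_0^1(\Omega_t)$ solves $\Delta f_2=\Delta f$. Then $f_1=\sum_jc_j\varrho^{|j|}e^{ij\vartheta}$ is harmonic, and $\|f_1\|_{H^2(\Omega_t)}\lesssim\|f\|_s$. Require that $c_j=0$ for $|j|<k$, and that $f_2$ be orthogonal to the first $k$ Dirichlet eigenfunctions of $\Omega_t$. These are $3k-1$ linear conditions. The terms of $f_1$ are orthogonal, as are their Hessians, and the $k$-th Dirichlet eigenvalue is $\gtrsim k$. Computing the norms of the terms, we get
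\begin{equation}\label{eq:disk}
\|f\|_\Omega^2\lesssim k^{-4}(1+t)^{-2k}\|f\|_s^2+k^{-2}\|\Delta f\|^2_{\Omega_t}.
\end{equation}
With $t=0$, this gives $\sigma_{3k}\lesssim\omega^4k^{-4}+k^{-2}$. By Theorem~\ref{thm:upper}(ii), for every $A\geqslant6$,
\[\N-\N_m\lesssim A\omega\delta\,\N+\sum_{k>A\omega}\sigma_k\lesssim A\omega\delta\,\N+\omega A^{-3}+1.\]
Since $\N\gtrsim\omega$, we conclude that $\N_m/\N\to1$ if $\omega\delta\to0$.

Now let $\omega\delta\to\infty$, and take $t=(\min(1,\delta)/\omega)^{1/2}$. Then $t\to0$, $\omega t\to\infty$, and $t/\delta\to0$. For $f\in H_m$, apply \eqref{eq:ex2} to $\Delta f$ with $N=\lceil\beta\ell\rceil$ and $K^\beta=e^{1/8}$. We have $K^N\lesssim\omega^{1/2}$, and eventually $(Kmt/N)^N\leqslant e^{-\ell}\leqslant\omega^{-4}$. Hence $\|\Delta f\|^2_{\Omega_t}\lesssim\omega\,a(f)$, and \eqref{eq:disk} gives
\[\sigma_{3k,m}\lesssim\omega^4k^{-4}(1+t)^{-2k}+\omega k^{-2}.\]
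For fixed $\epsilon>0$, summing over $k\geqslant\epsilon\omega$ yields $\N_m\lesssim\epsilon\omega+\omega\epsilon^{-3}(1+t)^{-2\epsilon\omega}+1/\epsilon$ for large $\omega$. Thus $\N_m=o(\omega)$. \qed

\subsection{Proof of Proposition~\ref{prop:risk}}

Let $f=\E f^\star$. We first find $v\in H_m$ with
\begin{equation}\label{eq:approx}
a(v)\lesssim a(f)\qquad\text{and}\qquad\|f-v\|_0\lesssim\delta^s\|f\|_s.
\end{equation}
Take $\phi$ and $t$ from Lemma~\ref{lem:filter}. If $t>t_0$, let $v=0$. Otherwise let $Jg=\phi*S_tg$. By \eqref{eq:ex3} and Lemma~\ref{lem:filter}, $\|\D Jg\|_\Omega\lesssim\|\D S_tg\|_{\Omega_t}+e^{-\ell}m^{-q}\|S_tg\|_s$. So Lemma~\ref{lem:S} gives $a(Jg)\lesssim a(g)$. It also gives $\|g-Jg\|_j\lesssim t\|g\|_{j+1}$ for $0\leqslant j<s$. Therefore $v=f-(I-J)^sf$, which lies in the range of $J$, satisfies \eqref{eq:approx}.

By linearity, $\hat f=\hat f_1+\hat f_2$, where $\hat f_1$ is fitted to the labels $f^\star(X_i)$ and $\hat f_2$ to the noise. The evaluation functionals on $(H_m,a)$ have squared norm at most $\varrho^2\lesssim1/\lambda\leqslant n$.

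For $\hat f_2$ we use \citet[Theorem~1]{mr22}. For ridge regression with unit penalty, features of norm at most $\varrho$ with second moment $S$, and conditionally centered labels of variance at most $\sigma_\varepsilon^2$, it bounds the expected squared $L^2(\mathbb P_X)$-norm of the fit by $(1+\varrho^2/n)\,\sigma_\varepsilon^2\,\mathrm{tr}(S(S+I)^{-1})/n$. By \eqref{eq:minmax} and the bound on the density, this trace is $\lesssim\N$.

For $\hat f_1$ we use the standard leave-one-out argument. Add an independent point $X_{n+1}$, and let $g$ minimize $\sum_{i\leqslant n+1}|g(X_i)-f^\star(X_i)|^2+n\,a(g)$ over $H_m$. The Sherman--Morrison formula gives
\[|(\hat f_1-f^\star)(X_{n+1})|\leqslant(1+\varrho^2/n)\,|(g-f^\star)(X_{n+1})|.\]
By exchangeability and the minimality of $g$, $\mathbb E|(g-f^\star)(X_{n+1})|^2\leqslant\|v-f^\star\|^2_{L^2(\mathbb P_X)}+a(v)$. We conclude with \eqref{eq:approx}. \qed

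\end{document}
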